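\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\setlist[enumerate]{label=\textnormal{(\alph*)},itemsep=1pt}

\newcommand{\N}{\mathbb{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\Cind}{\mathbf{CInd}}
\newcommand{\FnEx}{\mathbf{FnEx}}
\newcommand{\rec}{_{\mathbf{REC}}}
\newcommand{\content}{\mathrm{content}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\leT}{\leq_{\mathrm T}}
\newcommand{\env}{\preccurlyeq}
\newcommand{\cJ}{\mathsf{J}}
\newcommand{\cH}{\mathsf{H}}
\newcommand{\cT}{\mathsf{T}}
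\newcommand{\cI}{\mathsf{I}}
\newcommand{\cE}{\mathsf{E}}

\title{The Inference Degrees of Learning with Decidable Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that identifies a language in the limit from positive data can name it by an enumerator (a $W$-index) or by a decision procedure (a $C$-index). Berger et al.\ showed that learning power drops when the final hypothesis must be a $C$-index, and drops twice more as further hypotheses must be $C$-indices. We determine the price of these demands in terms of oracles. Our learners have full information and may query an oracle, while their hypotheses may not. We consider classes of recursive languages and five criteria, namely four with $C$-indices and explanatory learning with $W$-indices. For any two of these criteria and \emph{all} oracles $A$ and $B$, we characterize when everything learnable under the first with $A$ is learnable under the second with $B$.

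The central condition is that $B$ \emph{envelops} $A$: every $A$-c.e.\ set $S$ has a $B$-c.e.\ superset that has finite intersection with each c.e.\ set disjoint from $S$. This condition also settles the comparison of arbitrary oracles for Gold's two classical criteria. In explanatory learning of c.e.\ languages from text, $B$ can replace $A$ if and only if $B$ envelops $A$. In explanatory learning of computable functions, $B$ can replace $A$ if and only if $B$ envelops $A$ or $B$ is high.

\medskip\noindent
\textbf{Keywords:} inductive inference, characteristic index, oracle, inference degree, Turing jump
\end{abstract}

\section{Introduction}

\emph{Inductive inference} studies algorithms that have to find a finite description of an infinite object from examples. In the model of \citet{Gold67}, a learner reads a \emph{text}, an infinite list of the members of a language, and issues a conjecture after each item. Having read $3$, $9$ and $27$, it may conjecture the powers of three, and on reading $6$ it may switch to the multiples of three. Learning is \emph{explanatory} ($\Ex$) if the conjectures settle on one correct description, and \emph{behaviorally correct} ($\Bc$) if almost all of them are correct \citep{CL82,OW82}.

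It matters what counts as a description. The usual choice is a program that enumerates the language, a $W$-index, which gives the criteria $\Ex_W$ and $\Bc_W$. \citet{Berger20a} ask instead for a program that decides the language, a $C$-index. Not every program is a $C$-index, so there are several ways to ask. One can demand $C$-indices only in the limit ($\Ex_C$ and $\Bc_C$), on all data from the target class ($\Cind\Ex_C$), or on all data whatsoever ($\tau(\Cind)\Ex_C$). The last option corresponds to learning with an indexed family as hypothesis space \citep{Berger20b}. They prove that, on classes of recursive languages, the criteria
\[
 \tau(\Cind)\Ex_C,\qquad \Cind\Ex_C,\qquad \Ex_C,\qquad \Ex_W
\]
have strictly increasing power, and that $\Bc_C$ is more powerful than $\Ex_C$.

This shows that each demand has a price, and we want to know what the price is. The established way to measure it is to give the learner an oracle, while its hypotheses remain ordinary programs. Let $[\delta]^A$ be the collection of classes learnable under the criterion $\delta$ with oracle $A$. The general question is for which $A$ and $B$ we have
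\[
 [\delta]^A\subseteq[\delta']^B .
\]
For $A=\emptyset$ it asks which oracles close the gap between two criteria. For $\delta=\delta'$ it asks for the order of the \emph{inference degrees} of $\delta$.

Inference degrees have been studied since \citet{GP89}, mostly for explanatory learning of computable functions, which we denote by $\FnEx$. \citet{AB91} showed that the greatest degree consists of the high oracles. \citet{SS91} showed that the least degree consists of the computable oracles and those of $1$-generic degree below the halting problem $K$. \citet{Fortnow94} studied these two extremes for many other criteria. \citet{KS96} determined the order on the computably enumerable (c.e.) oracles. For learning from text, \citet{JS93} showed that there is no greatest degree, and \citet{KS96} related the order to Turing reducibility and the jump. As far as we know, arbitrary pairs of oracles have not been characterized for either $\FnEx$ or $\Ex_W$.

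We answer the general question for the five criteria above. The answer needs one new notion. Call $N\supseteq S$ an \emph{envelope} of $S$ if every c.e.\ set disjoint from $S$ has finite intersection with $N$. We say that $B$ \emph{envelops} $A$, and write $A\env B$, if every $A$-c.e.\ set has a $B$-c.e.\ envelope. The c.e.\ sets against which an envelope is tested use no oracle.

\begin{theorem}\label{thm:main}
Let $A$ and $B$ be arbitrary oracles, let $\delta$ label a row and $\delta'$ a column of Figure~\ref{fig:map}. Every class of recursive languages that is $\delta$-learnable with $A$ is $\delta'$-learnable with $B$ if and only if the corresponding entry holds.
\end{theorem}

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
$\begin{array}{l|ccccc}
 \delta\ \backslash\ \delta' & \tau(\Cind)\Ex_C & \Cind\Ex_C & \Ex_C & \Bc_C & \Ex_W\\\hline
 \tau(\Cind)\Ex_C & \cJ\wedge\cI & \cJ\wedge\cI & \cJ & \cJ & \cJ\\
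 \Cind\Ex_C & \cJ\wedge\cH^+ & \cJ\wedge(\cT\vee\cH^+) & \cJ & \cJ & \cJ\\
 \Ex_C & \cJ\wedge\cH^+ & \cJ\wedge\cH^+ & \cE\vee(\cJ\wedge\cH) & \cE\vee(\cJ\wedge\cH) & \cE\vee(\cJ\wedge\cH)\\
 \Bc_C & \cJ\wedge\cH^+ & \cJ\wedge\cH^+ & \cJ\wedge\cH & \cE\vee(\cJ\wedge\cH) & \cJ\wedge\cH\\
 \Ex_W & \cJ\wedge\cH^+ & \cJ\wedge\cH^+ & \cJ\wedge\cH & \cJ\wedge\cH & \cE\vee(\cJ\wedge\cH)\\
 \Bc_W & \cJ^+\wedge\cH^+ & \cJ^+\wedge\cH^+ & \cJ^+ & \cJ^+ & \cJ^+
\end{array}$

\medskip
$\begin{array}{lll}
 \cJ\colon\ A'\leT B' & \cH\colon\ K'\leT B' & \cE\colon\ A\env B\\
 \cJ^+\colon\ (A\oplus K)'\leT B'\qquad & \cH^+\colon\ K'\leT B\oplus K\qquad & \cT\colon\ A\leT B\oplus K
\end{array}$

\smallskip
$\cI$: for every $A$-c.e.\ set $S$ and every $\Pi_2$ set $P\supseteq S$, some $(B\oplus K)$-c.e.\ set $N$ has $S\subseteq N\subseteq P$.
\caption{The exact conditions for $[\delta]^A\rec\subseteq[\delta']^B\rec$, for full-information learners from text.}
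\label{fig:map}
\end{figure}

The full-information hierarchy of \citet{Berger20a} is the case $A=B=\emptyset$. The figure also shows that its gaps are of different kinds. With the oracle $K$, converging to a decision procedure costs nothing, whereas avoiding programs that are not $C$-indices still does. Furthermore, $\Ex_C$ and $\Bc_C$ order the oracles in exactly the same way. This contrasts with function learning, where a low oracle can suffice to $\Bc$-learn all computable functions \citep{Fortnow94}.

Envelopes also determine the inference degrees of the two classical criteria. Here $\Ex_W$ is taken over all c.e.\ languages.

\begin{theorem}\label{thm:gold}
For all oracles $A$ and $B$, we have that
\begin{enumerate}
 \item $[\Ex_W]^A\subseteq[\Ex_W]^B$ if and only if $A\env B$;
 \item $[\FnEx]^A\subseteq[\FnEx]^B$ if and only if $A\env B$ or $B$ is high.
\end{enumerate}
\end{theorem}

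Thus, if a non-high oracle can replace $A$ in learning total functions, it can replace $A$ in learning arbitrary c.e.\ languages from positive data. We do not treat learners with restricted memory, nor $\Bc_W$ as the simulating criterion $\delta'$.

After the preliminaries, Section~\ref{sec:env} collects the basic properties of envelopes. Sections~\ref{sec:limit} and~\ref{sec:legal} prove Theorem~\ref{thm:main}, and Section~\ref{sec:gold} proves Theorem~\ref{thm:gold}.

\section{Preliminaries}

We refer to \citet{Soare87} for computability theory. The names of the criteria are those of \citet{Berger20a}, with the prefix $\mathbf{TxtG}$ left out.

\subsection{Notation and Learning Criteria}

Finite objects are identified with their codes. We fix an acceptable numbering $(\varphi_e)_{e\in\N}$ with step counting functions $\Phi_e$, where $\Phi_e(x)=\infty$ if $\varphi_e(x)$ diverges. The domain of $\varphi_e$ is $W_e$, and $W_{e,s}$ is the finite part of it enumerated in $s$ steps. Let $C_e=\{x\mid\varphi_e(x)=1\}$. We call $e$ a \emph{$C$-index} (for $C_e$) if $\varphi_e$ is total and $\{0,1\}$-valued. This is a $\Pi_2$ property. For finite $D$, let $\ind(D)$ be a $C$-index for $D$ computed from $D$. Let $\col_x=\{\langle x,y\rangle\mid y\in\N\}$, where tuples are coded so that every tuple with first entry $x$ lies in $\col_x$.

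The set of indices of total functions is $\Tot$. The set of binary strings that are prefixes of the characteristic sequence of $A$ is $\Pre(A)$. For a binary string $\alpha$, we write $W_e^\alpha$ for the set enumerated by the $e$-th oracle machine using only the answers in $\alpha$. An oracle $B$ is \emph{high} if $K'\leT B'$ and \emph{low} if $B'\leT K$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
 \item\label{F:martin} $B$ is high if and only if it computes a function that dominates every total computable function \citep{Martin66}.
 \item\label{F:jump} $X'\leT B'$ if and only if every $\Pi_1^X$ set is $\Sigma_2^B$. (The latter gives $X\leT B'$, so both $X'$ and its complement are c.e.\ in $B'$.) In particular, $B$ is high if and only if some $\Pi_2$-complete set is $\Sigma_2^B$.
 \item\label{F:neg} If $Y$ is c.e.\ in $B\oplus K$, then there is a $B$-c.e.\ list of pairs $(y,F)$, with $F$ finite, such that $y\in Y$ if and only if some listed pair $(y,F)$ has $F\cap K=\emptyset$. (The set $F$ collects the negative answers assumed of $K$. Positive answers are confirmed by enumerating $K$.)
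\end{enumerate}

A \emph{text} for $L\subseteq\N$ is a function $T\colon\N\to\N\cup\{\#\}$ whose \emph{content}, the set of numbers in its range, is $L$. Its initial segment of length $n$ is $T[n]$, and $L_\#^*$ is the set of finite sequences over $L\cup\{\#\}$. An \emph{$A$-learner} is a total $A$-computable function $h$ from finite sequences to $\N$. Totality is no restriction for our criteria, since a learner can repeat its previous hypothesis, initially $\ind(\emptyset)$, while it waits for a computation \citep{KP16}.

The learner $h$ \emph{$\Ex_W$-learns} $L$ if, on every text $T$ for $L$, the hypotheses $h(T[n])$ converge to some $e$ with $W_e=L$. It \emph{$\Bc_W$-learns} $L$ if, on every such text, $W_{h(T[n])}=L$ for almost all $n$. The criteria $\Ex_C$ and $\Bc_C$ are defined in the same way with $C$-indices for $L$. The criterion $\Cind\Ex_C$ adds to $\Ex_C$ that $h(\sigma)$ is a $C$-index for all $\sigma\in L_\#^*$, and $\tau(\Cind)\Ex_C$ adds that $h(\sigma)$ is a $C$-index for all $\sigma$. We write $[\delta]^A$ for the collection of classes all of whose members are $\delta$-learned by a single $A$-learner. The subscript $\mathbf{REC}$ restricts it to classes of recursive languages, and we omit the oracle $\emptyset$. Clearly,
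\[
 [\tau(\Cind)\Ex_C]^A\subseteq[\Cind\Ex_C]^A\subseteq[\Ex_C]^A\subseteq[\Bc_C]^A\cap[\Ex_W]^A\rec ,
\]
and both $[\Bc_C]^A$ and $[\Ex_W]^A\rec$ are contained in $[\Bc_W]^A\rec$.

A class $\Fa$ of total computable functions is in $[\FnEx]^A$ if some $A$-learner, given $f[0],f[1],\ldots$ for any $f\in\Fa$, converges to a program for $f$. This is equivalent to the class of graphs being in $[\Ex_C]^A$, and also to its being in $[\Ex_W]^A$. Indeed, a text for a graph can be sorted, and the three kinds of indices for a total function can be computed from one another.

\subsection{Locking Sequences and Searches}

If $h$ learns $L$ under one of our criteria, then it has a \emph{locking sequence} on $L$. This is a $\sigma\in L_\#^*$ such that $h(\sigma\tau)$ is correct for all $\tau\in L_\#^*$ and, for the explanatory criteria, equal to $h(\sigma)$. Its existence does not depend on $h$ being computable \citep{BB75,JORS99}.

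Call a condition on a number $c$ and a text $T$ \emph{$B$-searchable} if it has the form $\exists u\,\forall v\,Q(c,u,T[v])$ with $Q$ computable in $B$. These conditions are closed under conjunction. They include
\begin{itemize}[itemsep=0pt]
 \item every $\Sigma_2^B$ condition on $c$ alone,
 \item that a finite set computed from $c$ is contained in $\content(T)$, and
 \item that a given $B$-c.e.\ set has no member $(c,D)$ with $D\subseteq\content(T)$.
\end{itemize}
A $B$-learner can \emph{search} for such a $c$ by proposing, on $T[n]$, the least pair $\langle c,u\rangle\leq n$ not refuted by any $v\leq n$. If some $c$ satisfies the condition, then the proposals converge to one that does.

The next lemma lets us prove lower bounds against $\Bc_C$ and $\Ex_W$ at the same time.

\begin{lemma}\label{lem:react}
For every $\La\in[\Bc_C]^B\cup[\Ex_W]^B$ there is a $B$-c.e.\ set $R$ of triples $(\sigma,D,x)$, with $D$ finite, such that the following hold.
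\begin{enumerate}
 \item If $\content(\sigma)\subseteq D$, $x\notin D$, and both $D$ and $D\cup\{x\}$ are in $\La$, then $(\sigma,D,x)\in R$.
 \item For each $L\in\La$ there is $\sigma\in L_\#^*$ such that $(\sigma,D,x)\notin R$ whenever $D\cup\{x\}\subseteq L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a $\Bc_C$-learner $h$, put $(\sigma,D,x)$ into $R$ if $\varphi_{h(\sigma\tau)}(x)=0$ for some $\tau\in D_\#^*$. For an $\Ex_W$-learner $h$, do so if $h(\sigma\tau)\neq h(\sigma)$ for some $\tau\in(D\cup\{x\})_\#^*$. In the situation of (a), $\sigma$ begins a text for $D$ and a text for $D\cup\{x\}$. So the first learner must eventually output a $C$-index for $D$, and the second cannot keep $h(\sigma)$ on both texts. For (b), take a locking sequence.
\end{proof}

We need a similar device for functions. Let $M$ be a function learner, $\rho$ a finite sequence of numbers and $v\in\N$. We say that $M$ \emph{answers $(\rho,v)$ within $s$ steps} if $M$ changes its mind somewhere between $\rho$ and $\rho v0^s$, or if $\Phi_{M(\rho)}(|\rho|)\leq s$. If $M$ learns the function $\rho v0^\infty$, then it answers $(\rho,v)$ within $s$ steps for all large $s$.

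\section{Envelopes}\label{sec:env}

To show that $B$ envelops $A$, it suffices to consider the prefixes of $A$. Moreover, one may use a sequence of supersets in place of a single one.

\begin{lemma}\label{lem:env}
The following are equivalent.
\begin{enumerate}
 \item $A\env B$.
 \item $\Pre(A)$ has a $B$-c.e.\ envelope.
 \item There is a uniformly $B$-c.e.\ sequence $(N_k)_{k\in\N}$ of supersets of $\Pre(A)$ such that every c.e.\ set disjoint from $\Pre(A)$ is disjoint from some $N_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (a), and let $N$ be a $B$-c.e.\ envelope of $\Pre(A)\times\N$. Put $N_k=\{\alpha\mid(\alpha,k)\in N\}$. If $W$ is c.e.\ and disjoint from $\Pre(A)$, then $(W\times\N)\cap N$ is finite. This gives (c).

Assume (c). Let $N$ consist of the strings $\alpha$ that lie in $N_k$ for all $k\leq|\alpha|$. This set is $B$-c.e.\ and contains $\Pre(A)$. If $W\cap N_k=\emptyset$, then all strings in $W\cap N$ are shorter than $k$. This gives (b).

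Assume (b), with envelope $N$, and let $S=W_e^A$. The set
\[
 N^*=\{x\mid \text{there is }\alpha\in N\text{ with }|\alpha|\geq x\text{ and }x\in W_e^\alpha\}
\]
is $B$-c.e.\ and contains $S$. Let $W$ be c.e.\ and disjoint from $S$. Then $V=\{\alpha\mid W_e^\alpha\cap W\neq\emptyset\}$ is c.e.\ and disjoint from $\Pre(A)$, so $V\cap N$ is finite. Every $x\in W\cap N^*$ is at most the length of a string in $V\cap N$. This gives (a).
\end{proof}

The relation $\env$ lies between Turing reducibility and reducibility of the jumps, and it reaches both ends. Through Theorem~\ref{thm:gold}, the special cases below correspond to the kinds of oracles studied by \citet{Fortnow94} and \citet{KS96}, and we claim no novelty for what they imply about $\FnEx$ and $\Ex_W$.

\begin{theorem}\label{thm:cases}
We have that $A\leT B$ implies $A\env B$, and that $A\env B$ implies $A'\leT B'$. Furthermore,
\begin{enumerate}
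 \item if $A$ is c.e., then $A\env B$ if and only if $A\leT B$;
 \item if $K\leT B$, then $A\env B$ if and only if $A'\leT B'$;
 \item if $A$ is $1$-generic, then $A\env B$ if and only if $A\leT B'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every set is an envelope of itself, which gives the first implication. Let $A\env B$, let $S$ be $A$-c.e., and let $N$ be a $B$-c.e.\ envelope of $S\times\N$. Then $x\notin S$ if and only if $(\{x\}\times\N)\cap N$ is finite. This is $\Sigma_2^B$, so $A'\leT B'$ by \ref{F:jump}. In each of the three cases, one direction remains.

(a) An envelope of the complement of $A$ has finite intersection with $A$. If it is $B$-c.e., then so is the complement of $A$.

(b) Let $A'\leT B'$. The condition $W_i\cap\Pre(A)=\emptyset$ is $\Pi_1^A$, so it can be written as $\exists u\,\forall v\,Q(i,u,v)$ with $Q\leT B$. Let $N_{i,u}$ be the complement of $W_i$ if $\forall v\,Q(i,u,v)$, and the set of all strings otherwise. As $K\leT B$, these sets are uniformly $B$-c.e. They satisfy Lemma~\ref{lem:env}(c).

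(c) Let $(A_s)_{s\in\N}$ be a $B$-computable approximation to $A$, and let $N$ consist of the strings $\alpha$ that are a prefix of $A_s$ for some $s\geq|\alpha|$. Then $N$ is $B$-c.e.\ and contains $\Pre(A)$. If $W$ is c.e.\ and disjoint from $\Pre(A)$, then by genericity some $\gamma\in\Pre(A)$ has no extension in $W$. Almost all strings in $N$ extend $\gamma$, so $N$ is an envelope.
\end{proof}

\section{Requiring $C$-Indices in the Limit}\label{sec:limit}

In this section we establish the last three columns of Figure~\ref{fig:map}. We begin with the use of envelopes for simulation. The simulating learner works with an envelope of the graph of the given learner. This set contains hypotheses that the given learner never makes. However, past a locking sequence the harmful entries form a c.e.\ set, so the envelope contains only finitely many of them.

\begin{theorem}\label{thm:sim}
If $A\env B$, then $[\delta]^A\subseteq[\delta]^B$ for $\delta\in\{\Ex_C,\Bc_C,\Ex_W\}$.
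\end{theorem}

\begin{proof}
Let $h$ be an $A$-learner, $S=\{(\rho,h(\rho))\mid\rho\text{ a finite sequence}\}$ its graph, and $N$ a $B$-c.e.\ envelope of $S$. Let $L$ be $\delta$-learned by $h$. For $\sigma\in L_\#^*$, define
\[
 E(\sigma)=\{e\mid(\sigma\tau,e)\in N\text{ for some }\tau\in L_\#^*\}.
\]
Since $S\subseteq N$ and $\sigma$ begins a text for $L$, the set $E(\sigma)$ contains a correct hypothesis. For $\Ex_C$ and $\Ex_W$, call $\sigma$ \emph{coherent} if $E(\sigma)$ has no two different members. For $\Bc_C$, call $\sigma$ coherent if no two programs in $E(\sigma)$ halt on the same input with different values. Being a coherent member of $L_\#^*$ is a $B$-searchable condition on $\sigma$ and a text for $L$, whose form does not depend on $L$.

We show that a coherent sequence exists. Let $\sigma_0$ be a locking sequence for $h$ on $L$. Let $V$ be the set of pairs $(\sigma_0\tau,e)$ with $\tau\in L_\#^*$ such that
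\begin{itemize}[itemsep=0pt]
 \item $e\neq h(\sigma_0)$, for $\Ex_C$ and $\Ex_W$;
 \item $\varphi_e$ halts on some $x$ with a value other than $\chi_L(x)$, for $\Bc_C$.
\end{itemize}
The set $V$ is c.e., because $L$ is c.e.\ in the first case and recursive in the second. It is disjoint from $S$, so $V\cap N$ is finite. Hence $\sigma_0\#^k$ is coherent for all large $k$.

The $B$-learner searches for a coherent $\sigma\in L_\#^*$. On $T[n]$, it computes the finite part $E_n$ of $E(\sigma)$ that it can find in $n$ steps from the data seen, for its current proposal $\sigma$. If $E_n$ is empty, it outputs $0$. Otherwise, for the explanatory criteria, it outputs $\min E_n$. For $\Bc_C$, it outputs the program that runs all members of $E_n$ in parallel and returns the first value found, as in the amalgamation technique of \citet{CS83}. Eventually $\sigma$ is coherent and $E_n$ contains a correct hypothesis. From then on all outputs are correct, and for the explanatory criteria they are equal.
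\end{proof}

For the converse we code an arbitrary c.e.\ set $W$ into recursive languages. The $n$-th part of such a language shows $W$ up to a computable stage $\varphi_j(n)$. If the oracle is not high, then some choice of $\varphi_j$ outruns it infinitely often.

\begin{theorem}\label{thm:nec}
If $B$ is not high and $[\Ex_C]^A\subseteq[\Bc_C]^B\cup[\Ex_W]^B$, then $A\env B$.
\end{theorem}

\begin{proof}
We regard numbers as triples $\langle p,n,\alpha\rangle$, where $\alpha$ is a binary string or the symbol $*$. A triple \emph{exposes} $A$ if $\alpha\in\Pre(A)$. For $p=\langle i,j\rangle$ with $j\in\Tot$, and with $W_i$ read as a set of strings, let
\[
 L_p=\{\langle p,n,*\rangle\mid n\in\N\}\cup\{\langle p,n,\alpha\rangle\mid n\in\N,\ \alpha\in W_{i,\varphi_j(n)}\}.
\]
There is a total computable $q$ such that $q(p)$ is a $C$-index for $L_p$ whenever $j\in\Tot$. Let $\La$ consist of all these $L_p$ with $W_i\cap\Pre(A)=\emptyset$, and of all finite sets with a member that exposes $A$. Then $\La\in[\Ex_C]^A$: on data $D$, output $\ind(D)$ if $D$ is empty or a member of $D$ exposes $A$, and otherwise output $q(p)$, where $p$ is read from the first datum.

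By assumption, Lemma~\ref{lem:react} applies to $\La$ and yields a set $R$. Call $k=(p,\sigma,x)$ \emph{admissible} if $x$ has the form $\langle p,m,*\rangle$ and $x\notin\content(\sigma)$. For admissible $k$ and $n\in\N$, let
\[
 N_{k,n}=\{\alpha\mid(\sigma,\ \content(\sigma)\cup\{\langle p,n,\alpha\rangle\},\ x)\in R\}.
\]
These sets of strings are uniformly $B$-c.e., and they contain $\Pre(A)$ by Lemma~\ref{lem:react}(a). We show that they satisfy Lemma~\ref{lem:env}(c).

Suppose that some $W_i$ is disjoint from $\Pre(A)$ but meets every $N_{k,n}$. Then $B$ computes a total function $d$ such that $W_{i,d(n)}$ meets $N_{k,n}$ for every admissible $k\leq n$. By \ref{F:martin}, there is $j\in\Tot$ with $\varphi_j(n)\geq d(n)$ for infinitely many $n$. Let $p=\langle i,j\rangle$, so that $L_p\in\La$. Take $\sigma$ for $L_p$ from Lemma~\ref{lem:react}(b), and extend it to an admissible $k=(p,\sigma,x)$. Choose $n\geq k$ with $\varphi_j(n)\geq d(n)$, and $\alpha\in W_{i,d(n)}\cap N_{k,n}$. For $D=\content(\sigma)\cup\{\langle p,n,\alpha\rangle\}$ we now have $(\sigma,D,x)\in R$ and $D\cup\{x\}\subseteq L_p$. This contradicts the choice of $\sigma$.
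\end{proof}

A second way to simulate is available when the learner can be sure that a program $e$ is a $C$-index. It can then test the given learner on $C_e$ instead of on the text, and this test is a question to the jump. A sequence that passes it is a tell-tale in the sense of \citet{Angluin80}.

\begin{theorem}\label{thm:jump}
We have that
\begin{enumerate}
 \item $\cJ$ implies $[\Cind\Ex_C]^A\subseteq[\Ex_C]^B$;
 \item $\cJ\wedge\cH$ implies $[\Bc_C]^A\cup[\Ex_W]^A\rec\subseteq[\Ex_C]^B$;
 \item $\cJ^+$ implies $[\Bc_W]^A\rec\subseteq[\Ex_C]^B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h$ be the given $A$-learner. Depending on its criterion, let $Z$ be the set of pairs $(e,\sigma)$ with the following property, where $\tau$ ranges over $(C_e)_\#^*$.
\begin{center}
\begin{tabular}{ll}
 $\Cind\Ex_C$: & $h(\sigma\tau)=e$ for all $\tau$.\\
 $\Bc_C$: & $e$ is a $C$-index, and there are no $\tau$ and $x\in C_e$ with $\varphi_{h(\sigma\tau)}(x)=0$.\\
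 $\Ex_W$: & $e$ is a $C$-index, and for some $i$ with $W_i=C_e$ we have $h(\sigma\tau)=i$ for all $\tau$.\\
 $\Bc_W$: & $e$ is a $C$-index, and $C_e\subseteq W_{h(\sigma\tau)}$ for all $\tau$.
\end{tabular}
\end{center}
The sets $C_e$ are uniformly c.e. So the first property is $\Pi_1^A$ and the last is $\Pi_1^{A\oplus K}$. The other two are conjunctions of a $\Pi_2$ and a $\Pi_1^A$ property, in the third case under an existential quantifier. By \ref{F:jump}, the respective assumption makes $Z$ a $\Sigma_2^B$ set.

On a text for $L$, the $B$-learner searches for $(e,\sigma)\in Z$ such that $\sigma\in L_\#^*$ and there is no $x\in L$ with $\varphi_e(x)=0$. It outputs $e$. Let $L$ be recursive and learned by $h$. A suitable pair exists: take a locking sequence $\sigma$ and a $C$-index $e$ for $L$, in the first case $e=h(\sigma)$.

Now let $(e,\sigma)$ be any suitable pair. Then $e$ is a $C$-index; in the first case this holds because $e=h(\sigma)$ and $\sigma\in L_\#^*$. Hence $L\subseteq C_e$. Choose $\tau\in L_\#^*$ such that $h(\sigma\tau)$ is correct for $L$. Applied to this $\tau$, each of the four properties gives $C_e\subseteq L$. So $e$ is a $C$-index for $L$.
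\end{proof}

The next two theorems show that these assumptions cannot be weakened.

\begin{theorem}\label{thm:jumpnec}
If $[\tau(\Cind)\Ex_C]^A\subseteq[\Bc_C]^B\cup[\Ex_W]^B$, then $\cJ$ holds. If $[\Bc_W]^A\rec\subseteq[\Bc_C]^B\cup[\Ex_W]^B$, then $\cJ^+$ holds.
\end{theorem}

\begin{proof}
For $X\subseteq\N$, let $\La_X$ consist of $\col_e$ for each $e\in X$, and of the non-empty finite subsets of $\col_e$ for each $e\notin X$. Suppose that $\La_X\in[\Bc_C]^B\cup[\Ex_W]^B$, and take $R$ from Lemma~\ref{lem:react}. By that lemma, $e\in X$ if and only if there is $\sigma\in(\col_e)_\#^*$ such that $(\sigma,D,x)\notin R$ whenever $D\cup\{x\}\subseteq\col_e$. So $X$ is $\Sigma_2^B$. By \ref{F:jump}, it remains to show that $\La_X$ is in $[\tau(\Cind)\Ex_C]^A$ for $X\in\Pi_1^A$, and in $[\Bc_W]^A$ for $X\in\Pi_1^{A\oplus K}$. Both learners output an index for $\emptyset$ until the first datum arrives, and read $e$ from that datum. Let $D$ be the data seen.

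The first learner outputs a fixed $C$-index for $\col_e$ until $A$ enumerates $e$ into the complement of $X$, and $\ind(D)$ afterwards.

For the second, apply \ref{F:neg} to the complement of $X$, with $A$ in place of $B$. Let $(e,F_1),\ldots,(e,F_r)$ be the pairs with first entry $e$ listed so far. The learner outputs a program that enumerates $D$, and also $\col_e$ once every $F_i$ is seen to meet $K$. If $e\in X$, then all these programs enumerate $\col_e$. If $e\notin X$, then almost all of them enumerate only $D$.
\end{proof}

The second part of the following proof uses slowly computed functions with long runs of zeros, an idea that goes back to \citet{AB91}.

\begin{theorem}\label{thm:high}
If $[\Ex_W]\rec\subseteq[\Bc_C]^B$ or $[\Bc_C]\subseteq[\Ex_W]^B$, then $B$ is high.
\end{theorem}

\begin{proof}
For the first inclusion, let $L_e=\{\langle e,n\rangle\mid n\leq|W_e|\}$. Each $L_e$ is non-empty and recursive, and a $W$-index for it can be computed from any of its members. So $\{L_e\mid e\in\N\}\in[\Ex_W]\rec$. Suppose that a $B$-learner $h$ $\Bc_C$-learns this class. Then $W_e$ is infinite if and only if there is $\sigma\in(L_e)_\#^*$ such that no $\tau\in(L_e)_\#^*$ and $x\in\col_e$ satisfy $\varphi_{h(\sigma\tau)}(x)=0$. Indeed, if $L_e=\col_e$, we can take a locking sequence. If $L_e$ is finite, every $\sigma$ has an extension on which $h$ outputs a $C$-index for $L_e$. The condition is $\Sigma_2^B$, so $B$ is high by \ref{F:jump}.

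For the second inclusion, fix $e$ and let $t_n=\Phi_e(n)$. Let $\rho_0$ be the one-element sequence $e$. If $\rho_n$ is defined and $t_n$ is finite, let
\[
 \rho_{n+1}=\rho_n\,v_n\,0^{t_n},
\]
where $v_n$ is the least $v\leq n+1$ that differs from $\varphi_j(|\rho_n|)$ for each $j\leq n$ with $\Phi_j(|\rho_n|)\leq t_n$. If $e\in\Tot$, we put the union $f_e$ of the $\rho_n$ into a class $\Fa$. Otherwise, for the least $n$ with $t_n=\infty$, we put the functions $\rho_nv0^\infty$ with $v\leq n+1$ into $\Fa$.

From $f(0)=e$ one can compute a program that agrees with $f\in\Fa$ on all arguments but at most one, namely $|\rho_n|$ in the second case. Patching this program with the data seen gives almost always a correct program. Hence the graphs of $\Fa$ form a class in $[\Bc_C]$, and by assumption some $B$-learner $M$ witnesses $\Fa\in[\FnEx]^B$.

Call $n$ \emph{early} for $e$ if $\rho_n$ is defined and there is $s<t_n$ such that $M$ answers $(\rho_n,v)$ within $s$ steps for all $v\leq n+1$. This is a $\Sigma_1^B$ property. If $e\notin\Tot$, then the least $n$ with $t_n=\infty$ is early. If $e\in\Tot$, let $j$ be the limit of $M$ on $f_e$, and let $n\geq j$ be so large that $M$ has converged by $\rho_n$. Since $\varphi_j(|\rho_n|)=v_n$, we have $\Phi_j(|\rho_n|)>t_n$. So $M$ does not answer $(\rho_n,v_n)$ within $t_n$ steps, and $n$ is not early.

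Therefore $e\in\Tot$ if and only if there is $n_0$ such that $t_0,\ldots,t_{n_0}$ are finite and no $n>n_0$ is early. This is $\Sigma_2^B$, so $B$ is high.
\end{proof}

\section{Requiring $C$-Indices Before the Limit}\label{sec:legal}

We turn to the first two columns of Figure~\ref{fig:map}. Here the learner cannot rely on an approximation to $B'$, since a single wrong answer may make it output a partial program. It can, however, rely on an approximation to $K$. The reason is that the hypothesis itself can watch for the moment at which an assumption about $K$ fails.

\begin{lemma}\label{lem:guard}
Let $\La\in[\Ex_C]^B$, and let $Y$ be a $(B\oplus K)$-c.e.\ set of pairs $(e,\sigma)$. Suppose that, for each $L\in\La$, the set $\{e\mid(e,\sigma)\in Y\text{ for some }\sigma\in L_\#^*\}$ consists of $C$-indices and contains one for $L$. Then $\La\in[\Cind\Ex_C]^B$. If, in addition, $e$ is a $C$-index for all $(e,\sigma)\in Y$, then $\La\in[\tau(\Cind)\Ex_C]^B$.
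\end{lemma}

\begin{proof}
For finite $F$, let $g(e,F)$ be the program that, on input $x$, waits for one of two events. If $\varphi_e(x)$ halts with a value in $\{0,1\}$ first, it returns that value. If a member of $F$ appears in $K$ first, it returns $0$. If $F\cap K\neq\emptyset$, then $g(e,F)$ is a $C$-index. If $F\cap K=\emptyset$ and $e$ is a $C$-index, then $g(e,F)$ is a $C$-index for $C_e$.

Take the $B$-c.e.\ list of triples $(e,\sigma,F)$ that \ref{F:neg} gives for $Y$, and let $h$ be a $B$-learner that $\Ex_C$-learns $\La$. On $T[n]$, consider the triples listed within $n$ steps that have $\content(\sigma)\subseteq\content(T[n])$. Discard those for which $g(e,F)$ and $h(T[n])$ halt within $n$ steps on some $x\leq n$ with different values. Output $g(e,F)$ for the least remaining triple, or $\ind(\emptyset)$ if there is none.

Each listed triple has $F\cap K\neq\emptyset$ or $(e,\sigma)\in Y$. So every program considered is a $C$-index on the texts for $\La$, and on all texts under the additional assumption. On a text for $L\in\La$, some triple that gives a $C$-index for $L$ is eventually considered. Once $h$ has converged, such triples are never discarded, and each other triple is eventually discarded for good. So the output converges to a $C$-index for $L$.
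\end{proof}

\begin{theorem}\label{thm:legal}
We have that
\begin{enumerate}
 \item $\cH^+$ implies $[\Ex_C]^B=[\tau(\Cind)\Ex_C]^B$;
 \item $\cJ\wedge\cT$ implies $[\Cind\Ex_C]^A\subseteq[\Cind\Ex_C]^B$;
 \item $\cJ\wedge\cI$ implies $[\tau(\Cind)\Ex_C]^A\subseteq[\tau(\Cind)\Ex_C]^B$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:guard}. For (a), let $Y$ consist of the pairs $(e,\varepsilon)$ with $e$ a $C$-index, where $\varepsilon$ is the empty sequence. In (b) and (c), the class is in $[\Ex_C]^B$ by Theorem~\ref{thm:jump}(a). Let $h$ be its $A$-learner. For (b), let $Y$ consist of all pairs $(h(\sigma),\sigma)$. For (c), let $Y=N\times\{\varepsilon\}$, where $N$ is a $(B\oplus K)$-c.e.\ set between the range of $h$ and the set of $C$-indices.
\end{proof}

For the lower bounds we use languages that are so hard to decide that any $C$-index for one of them bounds the running time of a given program. The condition $\cH^+$ is known in a similar role from Popperian learning of functions \citep{Fortnow94}.

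\begin{theorem}\label{thm:legalnec}
We have that
\begin{enumerate}
 \item each of $[\Cind\Ex_C]\subseteq[\tau(\Cind)\Ex_C]^B$ and $[\Ex_C]\subseteq[\Cind\Ex_C]^B$ implies $\cH^+$;
 \item $[\Cind\Ex_C]^A\subseteq[\Cind\Ex_C]^B$ implies $\cT\vee\cH^+$;
 \item $[\tau(\Cind)\Ex_C]^A\subseteq[\Cind\Ex_C]^B$ implies $\cI$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\in\N$ and $e\in\Tot$, let
\[
 H_{x,e}=\{\langle x,e,0,0\rangle\}\cup\{z=\langle x,e,j+1,n\rangle\mid j,n\in\N,\ \Phi_j(z)\leq\Phi_e(n),\ \varphi_j(z)=0\}.
\]
There is a total computable $r$ such that $r(x,e)$ is a $C$-index for $H_{x,e}$ whenever $e\in\Tot$. Say that $j$ \emph{bounds} $(x,e)$ if, for all $n$ and $s$, the inequality $\Phi_j(\langle x,e,j+1,n\rangle)\leq s$ implies $\Phi_e(n)\leq s$. This is a $\Pi_1$ property. If a $C$-index bounds $(x,e)$, then $e\in\Tot$. Conversely, every $C$-index $j$ for $H_{x,e}$ bounds $(x,e)$. For if $\Phi_j(z)\leq\Phi_e(n)$ held for some $z=\langle x,e,j+1,n\rangle$, then $j$ would be wrong on $z$.

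Thus, if $Q$ is a $B$-c.e.\ set of $C$-indices, then
\[
 \Tot(Q,x)=\{e\mid\text{some }j\in Q\text{ bounds }(x,e)\}
\]
is a $(B\oplus K)$-c.e.\ subset of $\Tot$. It contains every $e\in\Tot$ for which $Q$ has a $C$-index for $H_{x,e}$. The complement of $\Tot$ is c.e.\ in $K$, so we obtain the following.
\begin{quote}
 $(*)$ If, for some $x$, a $B$-c.e.\ set of $C$-indices contains one for each $H_{x,e}$ with $e\in\Tot$, then $\cH^+$ holds.
\end{quote}

(a) The class $\La=\{H_{0,e}\mid e\in\Tot\}$ is in $[\Cind\Ex_C]$, since a learner can read $e$ from the first datum and output $r(0,e)$. The class $\La\cup\{\N\}$ is in $[\Ex_C]$, since the learner can switch to $\N$ on seeing a datum outside $\col_0$. A $\Cind\Ex_C$-learner for $\N$ outputs $C$-indices on all inputs. So either inclusion yields a $B$-learner for $\La$ whose range consists of $C$-indices, and $(*)$ applies.

(b) Let $X=\{2a\mid a\in A\}\cup\{2a+1\mid a\notin A\}$ and
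\[
 \La=\{H_{x,e}\mid x\in X,\ e\in\Tot\}\cup\{\col_x\mid x\notin X\}.
\]
An $A$-learner can output a correct $C$-index from the first datum on, so $\La\in[\Cind\Ex_C]^A$. Let $h$ be a $B$-learner that $\Cind\Ex_C$-learns $\La$. Let $U$ be the set of $x$ such that $h(\sigma)$ is not a $C$-index for some $\sigma\in(\col_x)_\#^*$. Then $U$ is c.e.\ in $B\oplus K$, and $U\subseteq X$. If $U=X$, then $A$ and its complement are c.e.\ in $B\oplus K$, which is $\cT$. Otherwise take $x\in X\setminus U$ and apply $(*)$ to $\{h(\sigma)\mid\sigma\in(\col_x)_\#^*\}$.

(c) Let $S$ be $A$-c.e., let $P\supseteq S$ be $\Pi_2$, and let $f$ be a many-one reduction of $P$ to $\Tot$. Consider $\La=\{H_{0,f(a)}\mid a\in S\}\cup\{\N\}$. It is in $[\tau(\Cind)\Ex_C]^A$: the learner acts as in (a), but outputs $\ind(\emptyset)$ in place of $r(0,e)$ until $e$ is enumerated into $f(S)$. Let $Q$ be the range of a $B$-learner that $\Cind\Ex_C$-learns $\La$. As $\N\in\La$, it consists of $C$-indices. Then $N=f^{-1}(\Tot(Q,0))$ is c.e.\ in $B\oplus K$ and satisfies $S\subseteq N\subseteq P$.
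\end{proof}

We can now assemble the map.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the trivial inclusions freely, and note that $\cH^+$ implies $\cH$.

\emph{Sufficiency.} In the last three columns, the entries $\cJ$, $\cJ\wedge\cH$ and $\cJ^+$ suffice by Theorem~\ref{thm:jump}, and $\cE$ suffices where it occurs by Theorem~\ref{thm:sim}. In the first two columns, $\cJ\wedge\cH^+$ and $\cJ^+\wedge\cH^+$ give inclusion in $[\Ex_C]^B$ by Theorem~\ref{thm:jump}, and then Theorem~\ref{thm:legal}(a) applies. The remaining cases are parts (b) and (c) of Theorem~\ref{thm:legal}.

\emph{Necessity.} Each column is contained in $[\Bc_C]^B\cup[\Ex_W]^B$. So Theorem~\ref{thm:jumpnec} gives $\cJ$ in every entry and $\cJ^+$ in the last row. In the five entries that mention $\cE$, Theorem~\ref{thm:nec} gives $\cE\vee\cH$. In the four entries $\cJ\wedge\cH$, Theorem~\ref{thm:high} gives $\cH$. The further conditions in the first two columns come from Theorem~\ref{thm:legalnec}.
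\end{proof}

Setting $B=A$ tells us which oracles make the hierarchy collapse. Setting $B=\emptyset$ tells us which oracles are useless.

\begin{corollary}\label{cor:collapse}
For every oracle $A$, we have that
\begin{enumerate}
 \item each of $[\tau(\Cind)\Ex_C]^A=[\Cind\Ex_C]^A$ and $[\Cind\Ex_C]^A=[\Ex_C]^A$ is equivalent to $K'\leT A\oplus K$;
 \item each of $[\Ex_C]^A=[\Ex_W]^A\rec$ and $[\Ex_C]^A=[\Bc_C]^A$ is equivalent to $A$ being high;
 \item $[\Ex_C]^A=[\Bc_W]^A\rec$ is equivalent to $(A\oplus K)'\leT A'$;
 \item for $\delta\in\{\tau(\Cind)\Ex_C,\Cind\Ex_C\}$, the equality $[\delta]^A=[\delta]$ is equivalent to $A$ being low;
 \item for $\delta\in\{\Ex_C,\Bc_C,\Ex_W\}$, the equality $[\delta]^A\rec=[\delta]\rec$ is equivalent to $A\env\emptyset$.
\end{enumerate}
\end{corollary}

For (d), note that a low $A$ satisfies $\cT$, and that $\cT$ implies $\cI$. By Theorem~\ref{thm:cases}(a), a low c.e.\ set that is not computable therefore helps for $\Ex_C$ but not for $\Cind\Ex_C$.

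The first two criteria also order the oracles differently. Let $B=K$, and let $A\leT K'$ be $2$-generic. Then $\cJ$ holds, as $A'\equiv_{\mathrm T}A\oplus K$, while $\cT$ and $\cH^+$ fail. If $W_e^A$ is contained in a $\Pi_2$ set $P$, then by genericity there is $\gamma\in\Pre(A)$ with $W_e^\alpha\subseteq P$ for all extensions $\alpha$ of $\gamma$. The union of these sets $W_e^\alpha$ witnesses $\cI$. So $K$ can replace $A$ for $\tau(\Cind)\Ex_C$, but not for $\Cind\Ex_C$.

\section{Enumerable Languages and Computable Functions}\label{sec:gold}

This section proves Theorem~\ref{thm:gold}. If the target languages need not be recursive, then the proof of Theorem~\ref{thm:nec} can show the whole c.e.\ set at once, and high oracles are no longer an exception.

\begin{proof}[Proof of Theorem~\ref{thm:gold}(a)]
One direction is Theorem~\ref{thm:sim}. For the other, define $\La$ as in the proof of Theorem~\ref{thm:nec}, but with the languages
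\[
 L_i=\{\langle i,n,*\rangle\mid n\in\N\}\cup\{\langle i,0,\alpha\rangle\mid\alpha\in W_i\},\qquad W_i\cap\Pre(A)=\emptyset,
\]
in place of the $L_p$. A $W$-index for $L_i$ is computable from $i$, so $\La\in[\Ex_W]^A\subseteq[\Ex_W]^B$. Define the sets $N_{k,0}\supseteq\Pre(A)$ as before. Given $W_i$ disjoint from $\Pre(A)$, take $\sigma$ for $L_i$ from Lemma~\ref{lem:react}(b), and extend it to an admissible $k=(i,\sigma,x)$. Then $N_{k,0}\cap W_i=\emptyset$. So $A\env B$ by Lemma~\ref{lem:env}.
\end{proof}

Functions need a different argument. For languages, we could present the one string that the learner reacts to and postpone all others. A function value has to be presented in full, and the computable function that we construct cannot know which string matters. We therefore look for a string that forces an answer in \emph{every} context. By keeping only the first such string of each length, we obtain a total bound on the waiting time. This allows us to fix the positions of the non-zero values before the c.e.\ set is chosen.

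\begin{proof}[Proof of Theorem~\ref{thm:gold}(b)]
If $B$ is high, then the class of all total computable functions is in $[\FnEx]^B$ \citep{AB91}. If $A\env B$, we apply Theorem~\ref{thm:sim} to classes of graphs. Conversely, let $[\FnEx]^A\subseteq[\FnEx]^B$, and let $B$ not be high.

\emph{The class.} Let the positive numbers code the pairs $(D,c)$, where $D$ is a finite set of binary strings and $c\in\N$. A function $f$ \emph{exposes} $A$ if, for some $m\geq1$, the value $f(m)$ is a pair $(D,c)$ with $D\cap\Pre(A)\neq\emptyset$. Let $\Fa$ consist of
\begin{itemize}[itemsep=0pt]
 \item the total $f$ that do not expose $A$ and satisfy $f(m)=\varphi_{f(0)}(m)$ for all $m\geq1$, and
 \item the $f$ that expose $A$ and are zero almost everywhere.
\end{itemize}
An $A$-learner follows the program $f(0)$, patched at $0$, until it sees that $f$ exposes $A$. From then on it outputs a canonical program for the data continued by zeros. So $\Fa\in[\FnEx]^A$, and some $B$-learner $M$ learns $\Fa$.

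\emph{A sequence of strings.} For $m\geq1$, let $V_m$ be the finite set of pairs $(D,c)$ with $D\subseteq\{0,1\}^m$ and $c\leq m+1$. An \emph{$m$-context} is a sequence $\rho$ of length $m$ with $\rho(0)\leq m$ and $\rho(l)\in V_l\cup\{0\}$ for $1\leq l<m$. There are finitely many $m$-contexts. Using $B$, look for $\alpha\in\{0,1\}^m$ and $s\in\N$ such that
\begin{equation}\label{eq:ans}
 \begin{gathered}
 M\text{ answers }(\rho,v)\text{ within $s$ steps, for every $m$-context $\rho$}\\
 \text{and every }v=(D,c)\in V_m\text{ with }\alpha\in D.
 \end{gathered}
\end{equation}
If $\alpha$ is the prefix of $A$ of length $m$, then all the functions $\rho v0^\infty$ concerned are in $\Fa$, so \eqref{eq:ans} holds for large $s$. Hence some pair is found. Let $(\alpha_m,s_m)$ be the first one. This sequence of pairs is $B$-computable.

\emph{The positions.} Let $b(m)=\max_{1\leq l\leq m}(l+s_l)$. This function is $B$-computable and non-decreasing, and $b(m)\geq m$. Suppose that every computable sequence $1\leq m_0<m_1<\cdots$ satisfied $m_{l+1}\leq b(m_l)$ for almost all $l$. Then the function that maps $l$ to the $l$-fold iterate of $b$ at $l+1$ would dominate all these sequences, contrary to \ref{F:martin}. So we can fix a computable increasing sequence, with range $Y$, for which
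\[
 Y^*=\{m_l\mid m_{l+1}>m_l+s_{m_l}\}
\]
is infinite. The set $Y^*$ is $B$-computable.

\begin{claim}
If $W_i$ is disjoint from $\Pre(A)$, then only finitely many $m\in Y^*$ are such that $\alpha_m$ has a prefix in $W_i$.
\end{claim}

\begin{proof}
Suppose that the set $X$ of these $m$ is infinite. It is $B$-c.e. For $m\in X$, let $d(m)$ be the least $s\geq s_m$ such that $\alpha_m$ has a prefix in $W_{i,s}$. Let $d^*(n)=d(m)$ for the first $m\geq n$ enumerated into $X$. Then $d^*$ is total and $B$-computable. By \ref{F:martin}, some increasing total computable $g$ satisfies $g(n)\geq d^*(n)$ for infinitely many $n$. Hence $g(m)\geq d(m)$ for infinitely many $m\in X$.

We define a computable function $f$. For $m\geq1$ outside $Y$, let $f(m)=0$. For $m\in Y$, let $f(m)=(D_m,c_m)$, where $D_m$ is the set of strings of length $m$ with a prefix in $W_{i,g(m)}$. Here $c_m\leq m+1$ is least such that $(D_m,c_m)$ differs from $\varphi_j(m)$ for each $j\leq m$ with $\Phi_j(m)\leq g(m)$. Finally, let $f(0)$ be a program that computes these values for all $m\geq1$. Since $W_i$ is disjoint from $\Pre(A)$, the function $f$ does not expose $A$. So $f\in\Fa$, and $M$ converges on $f$ to a program $j$ for $f$.

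Choose $m\in X$ with $g(m)\geq d(m)$ so large that $m\geq j$, $m\geq f(0)$, and $M$ has converged by $f[m]$. Then $f[m]$ is an $m$-context and $\alpha_m\in D_m$. By \eqref{eq:ans}, $M$ answers $(f[m],f(m))$ within $s_m$ steps. As $m\in Y^*$, the sequence $f[m]\,f(m)\,0^{s_m}$ is an initial segment of $f$, so the answer is not a mind change. Hence $\Phi_j(m)\leq s_m\leq g(m)$. By the choice of $c_m$ we get $\varphi_j(m)\neq f(m)$, a contradiction.
\end{proof}

\emph{The envelope.} Let $N_k$ be the set of all prefixes of the strings $\alpha_m$ with $m\in Y^*$ and $m\geq k$. These sets are uniformly $B$-c.e. By the claim, every c.e.\ set disjoint from $\Pre(A)$ is disjoint from some $N_k$. Let $\gamma\in\Pre(A)$, and apply the claim to the finite set $\{0,1\}^{|\gamma|}\setminus\{\gamma\}$. It follows that $\alpha_m$ extends $\gamma$ for almost all $m\in Y^*$. So each $N_k$ contains $\Pre(A)$, and $A\env B$ by Lemma~\ref{lem:env}.
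\end{proof}

For $B=\emptyset$, the strings $\alpha_m$ with $m\in Y^*$ form a $\Sigma_1$-correct approximation to $A$, a notion due to Shore and used by \citet{Haught86} to study the degrees below $1$-generic sets. In this case, Theorem~\ref{thm:gold}(b) and the theorem of \citet{SS91} show that $A\env\emptyset$ holds exactly if $A$ is computable or has the degree of a $1$-generic set below $K$. This makes Corollary~\ref{cor:collapse}(e) explicit.

Theorems~\ref{thm:main} and~\ref{thm:gold} combine to a transfer principle that does not mention envelopes.

\begin{corollary}\label{cor:transfer}
Let $A$ be arbitrary, and let $B$ not be high. If $[\delta]^A\subseteq[\delta]^B$ holds for one $\delta\in\{\FnEx,\Ex_C,\Bc_C,\Ex_W\}$, then it holds for all four.
\end{corollary}

We close with an application, in which an argument about decision procedures yields a statement about all c.e.\ languages. Recall that $B$ has \emph{PA degree} if it computes a total $\{0,1\}$-valued function $\psi$ with $\psi(e,x)=\varphi_e(x)$ whenever $\varphi_e(x)\in\{0,1\}$.

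\begin{corollary}
Let $B$ have PA degree and not be high, and let $(A\oplus B)'\leT B'$. Then we have that $[\Ex_W]^A\subseteq[\Ex_W]^B$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:transfer}, it suffices to show $[\Ex_C]^A\subseteq[\Ex_C]^B$. Let $h$ be an $A$-learner, and let $\hat C_e=\{x\mid\psi(e,x)=1\}$. On a text for $L$, search for $(e,\sigma)$ such that $\content(\sigma)\subseteq L\subseteq\hat C_e$ and $h(\sigma\tau)=e$ for all $\tau\in(\hat C_e)_\#^*$, and output $e$. The last condition is $\Pi_1^{A\oplus B}$, hence $\Sigma_2^B$, so $B$ can carry out this search. Let $L$ be $\Ex_C$-learned by $h$. A locking sequence $\sigma$ with $e=h(\sigma)$ is a suitable pair. For any suitable pair, $h$ converges to $e$ on a text for $L$, so $e$ is correct.
\end{proof}

There are low sets of PA degree \citep{JS72}. If $B$ is such a set, then every low oracle that computes $B$ has exactly the learning power of $B$ under all four criteria of Corollary~\ref{cor:transfer}.

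\end{document}
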